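# SHARP RATES FOR THE PRIMAL-DUAL STEEPEST DESCENT ALGORITHM IN EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case behavior of the primal-dual steepest descent algorithm with perfect line search on fully quadratic extended linear-quadratic programs. First, for every value of the coupling parameter $\gamma$, we replace the ratios in Zhu's linear convergence theorem by the smallest possible ones, under both forward and backward feedback. Secondly, we show that for large $\gamma$ the worst single iterations cannot be sustained. With either feedback, reducing the duality gap to a fraction $\varepsilon\le\frac12$ of its initial value takes $(\frac38+o(1))\gamma^2\ln(1/\varepsilon)$ iterations in the worst case, as $\gamma\to\infty$ and uniformly in $\varepsilon$. Zhu's estimates give the constants $4$ and $2$. Without feedback the exact constant is $\frac12$, and a new midpoint feedback lowers it to at most $\frac14$.

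**Keywords.** Extended linear-quadratic programming, primal-dual feedback, conditional gradient algorithm, worst-case rate of convergence.

## 1. Introduction.

Zhu and Rockafellar [1] introduced the primal-dual steepest descent algorithm (PDSD) for large problems of multistage and stochastic optimization. These problems are described by a Lagrangian

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru \tag{1.1}$$

and nonempty convex polyhedra $U\subset\mathbb R^n$, $V\subset\mathbb R^m$, which give rise to the pair

$$(\mathcal P)\qquad \text{minimize } f(u):=\sup_{v\in V}L(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad \text{maximize } g(v):=\inf_{u\in U}L(u,v)\ \text{ over } v\in V.$$

We consider only the *fully quadratic* case, in which $P$ and $Q$ are symmetric positive definite. We exclude the trivial case $R=0$ and write

$$\gamma=\|Q^{-1/2}RP^{-1/2}\|,\qquad \sigma=\gamma^2,\qquad \kappa=1+\sigma .$$

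**Theorem 1.1** [3], [4] (duality). *Problems $(\mathcal P)$ and $(\mathcal Q)$ have unique solutions $\bar u$ and $\bar v$. They form the saddle point of $L$ on $U\times V$, and $f(\bar u)=g(\bar v)$. With $\|w\|_M^2=w\cdot Mw$, all $u\in U$ and $v\in V$ satisfy*

$$\|u-\bar u\|_P^2+\|v-\bar v\|_Q^2\le2\big(f(u)-g(v)\big).$$

PDSD performs one line search in each problem, and then allows each iterate to be replaced by a point supplied by the other problem. Zhu [2, Theorem 3.1] proved global linear convergence for two patterns of this feedback. For $\sigma\ge\frac12$, his ratio for the duality gap is $1-1/(4\sigma)$ with forward feedback and $(4\sigma-1)/(4\sigma+1)$ with backward feedback. Nevertheless, the two patterns performed almost equally in his tests, and both did better than the algorithm without feedback.

Each line search is a step of what is now called the generalized conditional gradient method; see Bach [5]. Linear rates for methods of this type under strong convexity were obtained by Ghadimi [6], Peña [7], and Zhao and Zhu [8]. Peña's ratio is again $1-1/(4\sigma)$ for large $\sigma$. The best estimate known to us for such a step is that of Shalev-Shwartz and Zhang [9], specialized to a single block. It gives the ratio $\sigma/(\sigma+1)$, and it gives $\sigma/(\sigma+2)$ when inserted in Zhu's argument for backward feedback. The smaller ratio $(\sigma/(\sigma+2))^2$ is exact for unconstrained steepest descent with condition number $\kappa$ [10], but for PDSD it has been established only after the critical faces are reached [1], [2].

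Other algorithms, which use extrapolation, need only $O(\gamma\ln(1/\varepsilon))$ iterations for large $\gamma$ [11], [12]. We do not improve that order, and our lower bounds show that PDSD with perfect line search does not attain it. Our subject is the true rate of PDSD itself, a monotone method with no parameters. Table 1 compares the estimates.

**Table 1.** The constant $c$ in the iteration bound $(c+o(1))\gamma^2\ln(1/\varepsilon)$, with perfect line search.

| Estimate | Forward feedback | Backward feedback |
|---|---|---|
| Zhu [2] | 4 | 2 |
| [9] inserted in the argument of [2] | 1 | 1/2 |
| Best single-iteration ratios (Theorems 3.1, 4.1) | 4/9 | 4/9 |
| Exact worst case (Theorems 3.2, 4.2) | 3/8 | 3/8 |

In Section 2 we recall the algorithm and prove new inequalities for one line search. In Section 3 we derive ratios for a single iteration, and then a better rate for many iterations. In Section 4 we show by examples that both results are sharp. Section 5 treats midpoint feedback. Our general approach, which combines inequalities among a few points and builds worst cases by interpolation, is borrowed from performance estimation [10], [13], [14].

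## 2. The Primal-Dual Steepest Descent Algorithm.

The algorithm is built on the best responses

$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v). \tag{2.1}$$

**Step 0** (initialization). Choose $u^0\in U$, $v^0\in V$ and an update scheme. Put $\nu=0$.

**Step 1** (optimality test). Stop if $\min\{f(u^\nu),f(G(v^\nu))\}=\max\{g(v^\nu),g(F(u^\nu))\}$.

**Step 2** (perfect line search). Let $\hat u^{\nu+1}$ minimize $f$ on the segment $[u^\nu,G(F(u^\nu))]$, and let $\hat v^{\nu+1}$ maximize $g$ on $[v^\nu,F(G(v^\nu))]$.

**Step 3** (update). Form the candidates of the chosen scheme.

1. Forward feedback: $G(\hat v^{\nu+1})$ and $F(\hat u^{\nu+1})$.
2. Backward feedback: $G(v^\nu)$ and $F(u^\nu)$.

If the first candidate has a smaller value of $f$ than $\hat u^{\nu+1}$, take it as $u^{\nu+1}$; this is a *primal restart*. Otherwise put $u^{\nu+1}=\hat u^{\nu+1}$. Choose $v^{\nu+1}$ in the same way, with a *dual restart* if the second candidate has a larger value of $g$. Increase $\nu$ and go to Step 1.

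We call these versions PDSD–1 and PDSD–2, and the version that never restarts PDSD–0. In [2] their names carry the suffix (i). By a *fixed step length* $\alpha$ we mean that Step 2 instead moves the fraction $\alpha$ of the way along each segment. The duality gap is $\varepsilon_\nu=f(u^\nu)-g(v^\nu)$. All estimates concern the iterates generated before termination.

The algorithm is unaffected by passing to the variables $P^{1/2}u$ and $Q^{1/2}v$, or by subtracting a constant from $L$. In proving upper bounds we therefore assume

$$P=I,\qquad Q=I,\qquad \|R\|=\gamma,\qquad f(\bar u)=g(\bar v)=0 .$$

Exchanging the variables and changing the sign of $L$ preserves these assumptions, so each primal statement below has a dual counterpart.

**Proposition 2.1** [4] (regularity). *The function $f$ is continuously differentiable, with $\nabla f(u)=\nabla_uL(u,F(u))$. The mappings $F$ and $G$ are Lipschitz continuous with constant $\gamma$.*

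**Proposition 2.2** (elementary estimates). *For $u,u'\in U$ and $v,v'\in V$,*

$$g(v)+\tfrac12\|u-G(v)\|^2\le L(u,v)\le f(u)-\tfrac12\|v-F(u)\|^2, \tag{2.2}$$

$$L(u,v)-L(u',v)-L(u,v')+L(u',v')\le\gamma\|u-u'\|\,\|v-v'\|, \tag{2.3}$$

$$L(G(v),v')-g(v')\le\gamma\|v'-v\|\,\|G(v')-G(v)\|-\tfrac12\|G(v')-G(v)\|^2\le\tfrac\sigma2\|v'-v\|^2, \tag{2.4}$$

$$-g(F(u))\le\sigma f(u). \tag{2.5}$$

*Proof.* Strong convexity and concavity give (2.2). The left side of (2.3) equals $(v'-v)\cdot R(u-u')$. For (2.4), apply (2.3) to the pairs $(G(v),v')$ and $(G(v'),v)$, and bound $L(G(v'),v)$ below by (2.2).

Now let $v=F(u)$. Since $\bar u=G(\bar v)$, inequality (2.4) and its counterpart give

$$-g(v)=[f(\bar u)-L(\bar u,v)]+[L(\bar u,v)-g(v)]\le\tfrac\sigma2\big(\|u-\bar u\|^2+\|v-\bar v\|^2\big).$$

The right side is at most $\sigma f(u)$, by (2.2) at $(u,\bar v)$. ∎

The rest of this section concerns one primal step. Given $u_0\in U$ and $\alpha\in[0,1]$, put

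$$v_0=F(u_0),\quad w_0=G(v_0),\quad u_1=(1-\alpha)u_0+\alpha w_0,\quad v_1=F(u_1),\quad w_1=G(v_1),$$

and let $v_\tau=(1-\tau)v_0+\tau v_1$ for $\tau\in[0,1]$. We use the values

$$a_i=f(u_i)\ge0,\qquad A_\tau=-g(v_\tau)\ge0,\qquad Y=L(w_0,v_1),$$

and the lengths

$$d=\|u_0-w_0\|,\quad h=\alpha d,\quad r=(1-\alpha)d,\quad \zeta=\|v_1-v_0\|,\quad y=\|w_1-w_0\|.$$

Thus $A_0$ and $A_1$ are the errors of the backward and forward candidates offered to the dual problem.

**Lemma 2.3.** *For all $\alpha,\tau\in[0,1]$,*

$$Y+A_0\le\gamma\zeta d-\tfrac12\zeta^2, \tag{2.6}$$

$$Y+A_1\le\gamma\zeta y-\tfrac12y^2\le\tfrac\sigma2\zeta^2, \tag{2.7}$$

$$\tau Y-(1-\tau)A_0+A_\tau\le\tfrac12\tau(\kappa\tau-1)\zeta^2. \tag{2.8}$$

*Proof.* By (2.3), $a_0+A_0-L(u_0,v_1)+Y\le\gamma\zeta d$. By (2.2), $L(u_0,v_1)\le a_0-\frac12\zeta^2$. These give (2.6). Inequality (2.7) is a case of (2.4). Finally, strong concavity and (2.4) give

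$$\tau Y-(1-\tau)A_0+\tfrac12\tau(1-\tau)\zeta^2\le L(w_0,v_\tau)\le-A_\tau+\tfrac\sigma2\tau^2\zeta^2,$$

which is (2.8). ∎

The next lemma takes the place of [2, Lemma 2.4]. Its additional strength comes from using weak duality at an intermediate point $v_\tau$.

**Lemma 2.4.** *If $\alpha=(1+\xi)/\kappa$ with $0\le\xi\le\sigma$, then*

$$a_1\le(1-\alpha)a_0-\frac{1-\alpha-\xi^2}{\sigma}\,A_0. \tag{2.9}$$

*Proof.* Strong convexity of $L(\cdot,v_1)$ and (2.2) yield

$$a_1=L(u_1,v_1)\le(1-\alpha)\big(a_0-\tfrac12\zeta^2\big)+\alpha Y-\tfrac12\alpha(1-\alpha)d^2.$$

Bounding $Y$ by (2.6) and maximizing over $\zeta$, we recover the estimate underlying [9]:

$$a_1\le(1-\alpha)a_0-\alpha A_0+\tfrac12\alpha\xi d^2.$$

On the other hand, (2.8) with $\tau=1/(1+\xi)$ and $A_\tau\ge0$ gives $\alpha Y\le\alpha\xi A_0+\frac12(1-\alpha)\zeta^2$. Hence

$$a_1\le(1-\alpha)a_0+\alpha\xi A_0-\tfrac12\alpha(1-\alpha)d^2.$$

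Average the last two displays with the weights $(1-\alpha)/(\sigma\alpha)$ and $\xi/(\sigma\alpha)$, whose sum is $1$. The terms in $d^2$ cancel, leaving (2.9). ∎

**Lemma 2.5.** *If $u_1$ minimizes $f$ on $[u_0,w_0]$, then*

$$a_0-a_1\ge\tfrac12(\zeta^2+h^2),\qquad Y\ge a_1+\tfrac12r^2. \tag{2.10}$$

*Moreover, for every $k\in[0,\sigma]$,*

$$\sigma^3(a_0-a_1)\ge(\kappa+k)\big(\sigma a_1+(\sigma-k)A_1\big). \tag{2.11}$$

*Proof.* By Proposition 2.1, $u_1$ also minimizes $L(\cdot,v_1)$ on the segment. Therefore $L(u_0,v_1)\ge a_1+\frac12h^2$ and $Y\ge a_1+\frac12r^2$. Together with (2.2), this proves (2.10).

Let $t=(1+k)/\sigma$, so that $\sigma(1+t)=\kappa+k$. Take $\tau=t/(1+t)$ in (2.8), drop $A_\tau$, multiply by $1+t$, and add (2.6). The result is

$$(1+t)Y\le\gamma\zeta(h+r)+\tfrac12\Big(\frac{tk}{1+t}-1\Big)\zeta^2 .$$

Multiply this by $k$ and add $(1+t)(\sigma-k)$ times the inequality $Y+A_1\le\frac\sigma2\zeta^2$. Then use $Y\ge a_1+\frac12r^2$ and

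$$k\gamma\zeta r\le\tfrac12\sigma(1+t)r^2+\frac{k^2\zeta^2}{2(1+t)},\qquad \gamma\zeta h\le\tfrac12(\zeta^2+\sigma h^2).$$

We obtain

$$(1+t)\big(\sigma a_1+(\sigma-k)A_1\big)\le\tfrac12(\sigma^2+\sigma-k)\zeta^2+\tfrac12k\sigma h^2.$$

Since $\zeta^2\le\sigma h^2$ by Proposition 2.1, the right side is at most $\frac12\sigma^2(\zeta^2+h^2)\le\sigma^2(a_0-a_1)$. Multiplying by $\sigma$ gives (2.11). ∎

## 3. Global Linear Convergence with Sharp Rates.

We begin with single iterations. Let $\varphi=(1+\sqrt5)/2$, and for $\sigma\ge\varphi$ let $\xi_*=\sigma-\sqrt{\sigma^2-\sigma}$. Define

$$\rho_0=\frac{\sigma^2}{\kappa^2},\qquad
\rho_1=\begin{cases}\dfrac{\sigma^3}{1+2\kappa\sigma},&\sigma\le1,\\[2ex] \dfrac{4\sigma^3}{\kappa^2(1+4\sigma)},&\sigma\ge1,\end{cases}\qquad
\rho_2=\begin{cases}\rho_0,&\sigma\le\varphi,\\[1ex] \dfrac{\sigma}{1+2\kappa\xi_*},&\sigma\ge\varphi.\end{cases}$$

For large $\sigma$ we have $\rho_0=1-2/\sigma+O(\sigma^{-2})$, while $\rho_1$ and $\rho_2$ are both $1-9/(4\sigma)+O(\sigma^{-2})$.

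**Theorem 3.1** (ratios for one iteration). *Consider any fully quadratic problem with $\gamma>0$.*

(a) *Each of PDSD–0, PDSD–1 and PDSD–2, with perfect line search or with the fixed step length $1-\rho_0$, satisfies*

$$f(u^{\nu+1})-f(\bar u)\le\rho_0\big(f(u^\nu)-f(\bar u)\big),\qquad g(\bar v)-g(v^{\nu+1})\le\rho_0\big(g(\bar v)-g(v^\nu)\big).$$

(b) *PDSD–1 with perfect line search satisfies $\varepsilon_{\nu+1}\le\rho_1\varepsilon_\nu$.*

(c) *PDSD–2 with perfect line search satisfies $\varepsilon_{\nu+1}\le\rho_2\varepsilon_\nu$. For $\sigma\ge\varphi$, this also holds with the fixed step length $(1+\xi_*)/\kappa$.*

*Proof.* For $\xi=\sigma/\kappa$ we have $1-\alpha=\xi^2=\rho_0$, and (2.9) reads $a_1\le\rho_0a_0$. Neither a perfect line search nor a restart can give a larger value. This and its dual counterpart prove (a).

For (b) and (c) we follow Zhu in adding a primal inequality to its dual counterpart. Put

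$$\hat\varepsilon=f(\hat u^{\nu+1})-g(\hat v^{\nu+1}),\quad \varepsilon^{\rm f}=f(G(\hat v^{\nu+1}))-g(F(\hat u^{\nu+1})),\quad \varepsilon^{\rm b}=f(G(v^\nu))-g(F(u^\nu)).$$

In PDSD–1 we have $\varepsilon_{\nu+1}\le\min\{\hat\varepsilon,\varepsilon^{\rm f}\}$, and (2.11) gives

$$\sigma^3\varepsilon_\nu\ge\sigma^3\hat\varepsilon+(\kappa+k)\big(\sigma\hat\varepsilon+(\sigma-k)\varepsilon^{\rm f}\big).$$

If $\sigma\ge1$, take $k=(\sigma-1)/2$ and use $4\sigma^3+(3\sigma+1)^2=\kappa^2(1+4\sigma)$. If $\sigma\le1$, take $k=0$ and note that $\sigma\hat\varepsilon\ge\varepsilon^{\rm f}$ by (2.5). The right side is then at least $(\sigma^2+\kappa+\kappa\sigma)\varepsilon^{\rm f}=(1+2\kappa\sigma)\varepsilon^{\rm f}$. This proves (b).

In (c) we may assume $\sigma\ge\varphi$, by (a). The function $\xi(2\sigma-\xi)$ increases on $[0,\sigma]$ and equals $\sigma$ at $\xi_*$. Its value at $\sigma/\kappa$ is at least $\sigma$ exactly when $\sigma\ge\varphi$. Hence $\xi_*\le\sigma/\kappa$, and so $1-\alpha-\xi_*^2\ge0$ for $\alpha=(1+\xi_*)/\kappa$. Since $\varepsilon_{\nu+1}\le\min\{\hat\varepsilon,\varepsilon^{\rm b}\}$, inequality (2.9) and its counterpart give, under either step rule,

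$$(\sigma-\xi_*^2+1-\alpha)\,\varepsilon_{\nu+1}\le\sigma(1-\alpha)\,\varepsilon_\nu .$$

It remains to substitute $\sigma-\xi_*^2=2\xi_*(\sigma-\xi_*)=2\kappa\xi_*(1-\alpha)$. ∎

Although these ratios are best possible, a poor iteration forces its neighbors to be better.

**Theorem 3.2** (rate over many iterations). *There is an absolute constant $C$ such that, on every fully quadratic problem with $\gamma>0$, both PDSD–1 and PDSD–2 with perfect line search satisfy*

$$\varepsilon_N\le\exp\Big(-\frac{(8/3-C/\gamma)N-1}{\gamma^2}\Big)\,\varepsilon_0\qquad\text{for all }N. \tag{3.1}$$

*Proof.* The gaps are nonincreasing. By enlarging $C$, we may therefore assume that $\gamma$ exceeds any given absolute constant. We may also assume $\varepsilon_N>0$. Write $X\lesssim X'$ for $X\le X'+O(1/\gamma)$, with an absolute implied constant. For $\nu<N$ put

$$S_\nu=\sigma\ln(\varepsilon_\nu/\varepsilon_{\nu+1}).$$

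Theorem 3.1 gives $S_\nu\gtrsim9/4$. The *excess* of a set of iterations is the sum of $S_\nu-8/3$ over it. Call iteration $\nu$ *slow* if $S_\nu\le5$, and call a maximal string of consecutive slow iterations a *run*.

It suffices to show that a run of length $\ell$ has excess at least $-1-O(\ell/\gamma)$. Indeed, every run except possibly the last is followed by an iteration with excess greater than $1$, and (3.1) then follows by summation.

*Estimates for one line search.* In a slow iteration $\nu$, apply the notation of Section 2 to $u_0=u^\nu$. Measure values in units of $\varepsilon_\nu$ and lengths in units of $\sqrt{\varepsilon_\nu}$. Let $a=f(u^\nu)$ and $b=-g(v^\nu)$, so that $a+b=1$. Put $z=\gamma\zeta$ and $s_\nu=\frac12z^2$, and let $s_\nu^*$ be the dual analogue of $s_\nu$. By (2.10),

$$s_\nu+s_\nu^*\le\sigma(1-\varepsilon_{\nu+1}/\varepsilon_\nu)\le S_\nu\le5. \tag{3.2}$$

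Each objective changes by $O(1/\sigma)$ during the iteration, and so $h$ and $\zeta$ are $O(1/\gamma)$. By (2.6), (2.7) and (2.10), the quantities $y,r,d,A_0,A_1$ are $O(1)$. The change of units between adjacent slow iterations is therefore absorbed in the symbol $\lesssim$. The same three inequalities give

$$a+A_0+\tfrac12d^2\lesssim zd,\qquad a+A_1+\tfrac12d^2+\tfrac12y^2\lesssim zy. \tag{3.3}$$

We draw three conclusions.

- (A) If $A_0\gtrsim b$, then $s_\nu\gtrsim1$.
- (B) If $A_0\gtrsim b$ and $A_1\gtrsim b$, then $s_\nu\gtrsim4/3$.
- (C) If $u^\nu=G(v^j)$ for a slow iteration $j\in\{\nu-1,\nu\}$, then $s_\nu\gtrsim2$.

Statement (A) follows from $zd-\frac12d^2\le s_\nu$. For (B), add the inequalities (3.3) to get

$$2\lesssim(zd-d^2)+(zy-\tfrac12y^2)\le\tfrac32s_\nu.$$

For (C), let $\tilde u=G(\hat v^{j+1})$. The dual search of iteration $j$ has the far endpoint $F(G(v^j))=v_0$. The counterpart of (2.10) thus gives $L(\tilde u,v_0)\le g(\hat v^{j+1})\lesssim-b$ and $\|\tilde u-u^\nu\|=O(1/\gamma)$. By (2.2), $L(\tilde u,v_0)\ge-A_0+\frac12\|\tilde u-w_0\|^2$. Hence $A_0\gtrsim b+\frac12d^2$, and (3.3) yields $1\lesssim zd-d^2\le\frac12s_\nu$.

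*Backward feedback.* Here $g(v^{\nu+1})\ge g(F(u^\nu))$, so $A_0\gtrsim b$ and $s_\nu\gtrsim1$ throughout a run. Let $\nu$ and $\nu+1$ belong to the run.

If iteration $\nu$ has no primal restart, its $A_1$ is the $A_0$ of iteration $\nu+1$, and (B) gives $s_\nu\gtrsim4/3$. If it has one, then (C) applies to iteration $\nu+1$, and $s_\nu+s_{\nu+1}\gtrsim3$.

Grouping the run from left to right into such singletons and pairs leaves at most one iteration over. Thus $\sum s_\nu\ge\frac43\ell-\frac13-O(\ell/\gamma)$. The same holds for $\sum s_\nu^*$, and (3.2) gives the required bound on the excess.

*Forward feedback.* Now $A_1\gtrsim b$ in every slow iteration. From here on, let $d$ and $y$ denote the Euclidean norms of the pairs formed by their primal and dual values. Let $A$ be the sum of the primal and dual values of $A_0$, and put $S=S_\nu$, $z=\sqrt{2S}$. Adding (3.3) to its counterpart, and using (3.2) and the Cauchy–Schwarz inequality, we get

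$$1+A+\tfrac12d^2\lesssim zd, \tag{3.4}$$

$$2+\tfrac12d^2+\tfrac12y^2\lesssim zy. \tag{3.5}$$

In particular, $S\gtrsim2+\frac12d^2$. Suppose the next iteration is in the same run, and mark its quantities by primes. There are three cases, according to the restarts in iteration $\nu$.

*No restart.* On each side the new $A_0$ is the old $A_1$, so (B) applies. Also $\|w_1-w_0\|\le\|u_0-w_0\|+\|u_1-w_1\|$, and similarly on the dual side. Hence

$$S'\gtrsim8/3,\qquad d'\gtrsim y-d. \tag{3.6}$$

*One restart.* If it is primal, say, then $u^{\nu+1}=G(v^{\nu+1})$. In iteration $\nu+1$, (C) applies on the primal side and (B) on the dual side. Hence

$$S'\gtrsim10/3. \tag{3.7}$$

*Two restarts.* The next dual search goes from $v_1$ toward $F(w_1)$, and its value of $A_0$ is $f(w_1)$. By (2.2) at $(w_1,v_0)$,

$$f(w_1)+A_0\ge\tfrac12\|w_1-w_0\|^2+\tfrac12\|v_0-F(w_1)\|^2.$$

Since $\|v_1-v_0\|=O(1/\gamma)$, this and its counterpart give $A+A'\gtrsim\frac12y^2+\frac12d'^2$. Eliminating $A$ and $A'$ by (3.4), we obtain

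$$2+\tfrac12y^2+\tfrac12d^2+d'^2\lesssim zd+z'd'. \tag{3.8}$$

In this third case, take the left side minus the right side in (3.8), in (3.5), and in the primed form of (3.5). Add these differences to $S+S'=\frac12z^2+\frac12z'^2$ with the weights $0.8$, $1.14$ and $0.724$. Completing squares gives

$$S+S'\gtrsim5.328+0.97\big(d-\tfrac{40}{97}z\big)^2+0.362\,(y'-z')^2+1.162\big(d'-\tfrac{200}{581}z'\big)^2. \tag{3.9}$$

Here we have dropped the three nonnegative terms

$$0.97\big(y-\tfrac{57}{97}z\big)^2,\qquad\big(0.5-\tfrac{0.4849}{0.97}\big)z^2,\qquad\big(0.138-\tfrac{0.16}{1.162}\big)z'^2.$$

Divide the run into blocks, working from its right end. Pair the last unassigned iteration with its predecessor if that predecessor is in the run and has two restarts. Otherwise make it a singleton.

By (3.6) and (3.7), every singleton has excess $\gtrsim0$, except possibly the first iteration of the run, whose excess is $\gtrsim-5/12$. By (3.9), every pair has excess at least $-0.006$. The proof will be complete once we show that *a block following a pair with negative excess has excess at least $0.01$.*

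Let $S+S'<16/3$ for such a pair. For large $\gamma$, the square terms in (3.9) then total at most $0.0054$. Consequently

$$|y'-z'|\le0.123,\qquad \big|d'-\tfrac{200}{581}z'\big|\le0.069 .$$

Since $9/4\lesssim S'\le5$, we also have $2.12\le z'\le\sqrt{10}$. Therefore $y'-d'\ge1.195$.

Mark the first iteration of the following block by double primes. If $S''\ge3.1$, the claim holds, because even a pair then has excess $\gtrsim3.1+\frac94-\frac{16}3>0.016$.

Suppose that $S''<3.1$. By (3.7), the primed iteration cannot have exactly one restart. Nor can it have two, since (3.8) would give

$$\tfrac12S''\ge z''d''-d''^2\gtrsim2+\tfrac12y'^2+\tfrac12d'^2-z'd'\ge2+\tfrac12(y'^2-z'^2)\ge2-0.123\sqrt{10}>1.6 .$$

It therefore has none, and (3.6) gives $d''\ge1.19$.

If the following block is a singleton, then $S''\gtrsim2+\frac12d''^2>2.7$. If it is a pair, then $z''<2.49$ gives $d''-\frac{40}{97}z''>0.16$, and by (3.9) its two values of $S$ total $\gtrsim5.352$. In both cases its excess is at least $0.01$. ∎

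By Theorem 1.1, each bound on $\varepsilon_N$ also bounds $\frac12\|u^N-\bar u\|_P^2+\frac12\|v^N-\bar v\|_Q^2$.

The proof of Theorem 3.1(a) uses neither polyhedrality nor the Euclidean nature of the norms. It applies to $L(u,v)=\phi(u)-\psi(v)-v\cdot Ru$ whenever $\phi$ and $\psi$ are proper, closed and strongly convex with modulus $1$ in arbitrary norms, with $\gamma$ the norm of the bilinear form. In view of Theorem 4.1 below, $\rho_0$ is thus also the exact ratio, over this larger class, of the generalized conditional gradient method with perfect line search.

## 4. Worst-Case Examples.

We control the feedback by *doubling* a problem. Given $L$ with optimal value $0$, consider the Lagrangian

$$L(u,v)-L(u',v'),$$

minimized in $(u,v')\in U\times V$ and maximized in $(v,u')\in V\times U$. This problem is fully quadratic and has the same $\gamma$. Its objectives are $f(u)-g(v')$ and $g(v)-f(u')$.

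From the starting points $(u_0,\bar v)$ and $(\bar v,u_0)$, the line searches lead to $(u_1,\bar v)$ and $(\bar v,u_1)$. The backward and forward primal candidates are $(\bar u,F(u_0))$ and $(\bar u,F(u_1))$, and the dual candidates are symmetric to them. Hence $\varepsilon_0=2a_0$, and

$$\varepsilon_1=2\min\{a_1,A_1\}\ \text{ for PDSD–1},\qquad \varepsilon_1=2\min\{a_1,A_0\}\ \text{ for PDSD–2}. \tag{4.1}$$

This description applies to every further iteration until a restart occurs.

**Theorem 4.1** (sharpness of the ratios). *Fix any $\gamma>0$ and use perfect line search. None of the constants in Theorem 3.1 can be decreased, even for diagonal $P,Q$ and boxes $U,V$. For PDSD–0 and every $N$, the supremum of $\varepsilon_N/\varepsilon_0$ over problems and starting points equals $\rho_0^N$.*

*Proof.* For $\delta>0$ take $U=\mathbb R\times[0,\infty)$, $V=\mathbb R$, and

$$L(x,t;v)=\tfrac12x^2+t+\tfrac\delta2t^2-\tfrac12v^2-\gamma vx .$$

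The coupling parameter is $\gamma$, and

$$f(x,t)=\tfrac\kappa2x^2+t+\tfrac\delta2t^2,\quad g(v)=-\tfrac\kappa2v^2,\quad F(x,t)=-\gamma x,\quad G(v)=(\gamma v,0).$$

Fix $\xi\in(0,\sigma]$ and start where $\frac\kappa2x^2=1$ and $t=2\kappa\xi$. As $\delta\to0$, the line search function tends uniformly to $(1-\kappa\alpha)^2+2\kappa\xi(1-\alpha)$, whose unique minimizer is $(1+\xi)/\kappa$. Therefore

$$(a_0,a_1,A_0,A_1)\to\big(1+2\kappa\xi,\ \xi(2\sigma-\xi),\ \sigma,\ \sigma\xi^2\big).$$

By (4.1), the choice $\xi=\min\{\sigma,2\sigma/\kappa\}$ gives the limiting ratio $\rho_1$ for PDSD–1. For PDSD–2 we obtain $\rho_2$ by taking $\xi=\sigma/\kappa$ if $\sigma\le\varphi$, and $\xi=\xi_*$ otherwise.

For part (a), take $\xi=\sigma/\kappa$, so that $a_1/a_0\to\rho_0$. In the doubled problem, replace $(x,t)$ by $(Mx,M^2t)$ in the dual starting point only. The limiting errors of the primal candidates become $M^2A_0$ and $M^2A_1$, so for large $M$ there is no primal restart. The dual inequality is sharp by symmetry.

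Finally, for this $\xi$ the limiting step maps $(x,t)$ to $(-\xi x,\xi^2t)$. This multiplies the limiting line search function by $\xi^2=\rho_0$, so the same step length recurs. Continuity over $N$ steps proves the last assertion. ∎

To match Theorem 3.2 we need a problem that prevents restarts for arbitrarily long. We combine an oscillating coordinate with a trajectory that spirals inside a cone.

**Theorem 4.2** (sharpness of the constant $8/3$). *For every $c>8/3$ there is $\gamma_0$ with the following property. For each $\gamma\ge\gamma_0$ and each $N$, there are a fully quadratic problem with $m=n=9$ and coupling parameter $\gamma$, and starting points, for which both PDSD–1 and PDSD–2 with perfect line search satisfy*

$$\varepsilon_\nu\ge e^{-c\nu/\gamma^2}\varepsilon_0>0\qquad(0\le\nu\le N).$$

*Proof.* We may assume that $\mu=c/4>2/3$ is as close to $2/3$ as we wish. All limits below are taken as $\gamma\to\infty$ and do not involve $N$. Put

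$$\eta=\frac{c}{2\sigma},\qquad\xi=e^{-\eta},\qquad\alpha=\frac{1+\xi}\kappa .$$

Then $\eta/\alpha\to\mu$, and so

$$\lambda_1:=\frac{\alpha}{e^{-\eta}-1+\alpha}\to\frac1{1-\mu},\qquad\lambda_2:=\frac{\alpha}{e^{(i-1)\eta}-1+\alpha}\to\frac1{1-\mu+i\mu}.$$

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and define for real $s$

$$w(s)=e^{-s}(1,e^{is}),\qquad \mathsf n(s)=e^{-s}(1,-e^{is}),$$

$$u(s)=e^{-s}(\lambda_1,\lambda_2e^{is}),\qquad v(s)=\mathsf n(s)-w(s)/\gamma .$$

By construction, $u(s+\eta)=(1-\alpha)u(s)+\alpha w(s)$. An inner product of points on these curves is multiplied by $\xi^2$ when both arguments increase by $\eta$.

*An interpolation inequality.* Let

$$\tilde u=u(0)-v(0)/\gamma,\qquad K=\tilde u\cdot v(0),\qquad\chi=-\tfrac12\tilde u\cdot v'(0).$$

The limits of $\lambda_1$ and $\lambda_2$ give

$$K\to K_\mu:=\frac{\mu^2}{(1-\mu)\big((1-\mu)^2+\mu^2\big)},\qquad\chi\to\Big(1-\frac1{2\mu}\Big)K_\mu .$$

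At $\mu=2/3$, the limits of $\lambda_1,|\lambda_2|,K,\chi$ are $3,\ 3/\sqrt5,\ 12/5,\ 3/5$. Hence, for $\mu$ near $2/3$ and large $\gamma$,

$$\lambda_1>|\lambda_2|,\qquad0<\chi<K, \tag{4.2}$$

and $2\sqrt{\chi(K-\chi)}>|\lambda_2|+\frac12$. We claim that

$$\Xi(s):=\chi(e^{-2s}-1)-\tilde u\cdot\big(v(s)-v(0)\big)>0\qquad(s\ne0). \tag{4.3}$$

Indeed, $\Xi(0)=\Xi'(0)=0$, and

$$e^s\,\Xi(s)=\chi e^{-s}+(K-\chi)e^s-e^s\,\tilde u\cdot v(s).$$

The last term is a constant plus a sinusoid of frequency $1$ and amplitude $|\lambda_2|+o(1)$. The first two terms together have second derivative at least $2\sqrt{\chi(K-\chi)}$. Thus $e^s\Xi(s)$ is strictly convex, and (4.3) follows.

*The problem.* Let $u_j,v_j,w_j,\mathsf n_j$ be the points of the curves at $s=j\eta$, and let $t_j=\gamma\chi\xi^{2j}$. For a small $\delta>0$ define

$$L(u,x;v,t,\omega)=\tfrac12\|u\|^2+\gamma v\cdot u-\tfrac12\|v\|^2-t-\tfrac\delta2t^2+\tfrac12x^2-\gamma x\omega-\tfrac12\omega^2,$$

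$$U=\{u:\mathsf n_j\cdot u\ge0,\ 0\le j\le N\}\times\mathbb R,\qquad V=\operatorname{conv}\{(0,0),(v_0,t_0),\dots,(v_N,t_N)\}\times\mathbb R .$$

This problem has dimensions $4$ and $5$ and coupling parameter $\gamma$. Its saddle point is the origin, since $t\ge0$ on $V$. All the $w_j$ satisfy the constraints on $u$, and so do all the $u_j$, by (4.2).

For $0\le j\le N$ and small $\delta$ we have

$$F(u_j,x)=(v_j,t_j,-\gamma x),\qquad G(v_j,t_j,-\gamma x)=(w_j,-\sigma x). \tag{4.4}$$

The second formula holds because the gradient in $u$ is $w_j+\gamma v_j=\gamma\mathsf n_j$, and $\mathsf n_j\cdot w_j=0$.

For the first, set $\delta=0$ for the moment. The gradient in $(v,t)$ at $(v_j,t_j)$ is then $(\gamma u_j-v_j,-1)$. Its inner products with $(v_l-v_j,t_l-t_j)$, $l\ne j$, and with $(-v_j,-t_j)$ are

$$-\gamma\xi^{2j}\,\Xi\big((l-j)\eta\big)<0\qquad\text{and}\qquad-\gamma\xi^{2j}(K-\chi)<0 .$$

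These finitely many strict inequalities persist for small $\delta>0$. This proves (4.4).

*The trajectory.* Put $\Lambda=(u_1/\gamma+v_1)\cdot(u_0-w_0)$, so that $\Lambda\to K_\mu>0$. Choose $x_0$ with $\kappa^2\xi x_0^2=\gamma\Lambda$, and let $x_j=(-\xi)^jx_0$.

For $j<N$, the step of length $\alpha$ from $(u_j,x_j)$ leads to $(u_{j+1},x_{j+1})$, by (4.4). The derivative of the line search function at that step is

$$(u_{j+1}+\gamma v_{j+1})\cdot(w_j-u_j)-\kappa^2x_{j+1}x_j=\xi^{2j}\big(-\gamma\Lambda+\kappa^2\xi x_0^2\big)=0 .$$

The perfect line search therefore selects $\alpha$ every time. Substituting (4.4) into $L$ gives

$$f(u_j,x_j)=\gamma\xi^{2j}E-\tfrac\delta2t_j^2,\qquad-g(F(u_j,x_j))=\gamma\xi^{2j}E'+\tfrac\delta2t_j^2,$$

where $E$ and $E'$ do not depend on $j$, $\delta$ or $N$, and

$$E=v_0\cdot u_0-\chi+o(1)\to\frac{K_\mu}{2\mu},\qquad E'=\chi+\frac{\kappa\sigma x_0^2}{2\gamma}+o(1)\to\Big(\frac32-\frac1{2\mu}\Big)K_\mu .$$

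Since $\mu>2/3$, we have $E'>E$ for large $\gamma$. By (4.1), neither scheme restarts during the first $N$ iterations on the doubled problem. Finally, $t_j^2=\xi^{4j}t_0^2\le\xi^{2j}t_0^2$, and so

$$\varepsilon_j=2f(u_j,x_j)\ge\xi^{2j}\varepsilon_0=e^{-cj/\gamma^2}\varepsilon_0 .\qquad∎$$

Theorems 3.2 and 4.2 together give the worst-case count $(\frac38+o(1))\gamma^2\ln(1/\varepsilon)$ for both schemes, uniformly in $\varepsilon\le\frac12$. By Theorem 4.1, the corresponding constant for PDSD–0 is $\frac12$. Thus the two feedback patterns are equally fast to leading order, and each is strictly faster in the worst case than no feedback. This is the same ordering that Zhu observed in his tests.

## 5. Other Update Schemes.

In the last example, both candidates are spoiled by the oscillating coordinate, which nearly cancels in their average. This suggests *midpoint feedback*, in which Step 3 uses the candidates

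$$\tfrac12\big(G(v^\nu)+G(\hat v^{\nu+1})\big)\qquad\text{and}\qquad\tfrac12\big(F(u^\nu)+F(\hat u^{\nu+1})\big).$$

It needs the same number of evaluations as forward feedback, and no knowledge of $\gamma$.

**Theorem 5.1** (midpoint feedback). *On every fully quadratic problem with $\gamma>0$, PDSD with perfect line search and midpoint feedback satisfies*

$$\varepsilon_{\nu+1}\le\frac{\gamma^2}{\gamma^2+4}\,\varepsilon_\nu .$$

*Proof.* Add (2.6) to twice (2.8) with $\tau=\frac12$, and use (2.10). Since $\gamma\zeta h\le\frac12(\zeta^2+\sigma h^2)$ and $\gamma\zeta r-r^2\le\frac\sigma4\zeta^2$, we get

$$2(a_1+A_{1/2})\le\gamma\zeta h+(\gamma\zeta r-r^2)+\tfrac{\sigma-3}4\zeta^2\le\tfrac\sigma2(\zeta^2+h^2)\le\sigma(a_0-a_1).$$

Adding the dual counterpart gives $(\sigma+2)\hat\varepsilon+2\varepsilon^{\rm m}\le\sigma\varepsilon_\nu$, where $\varepsilon^{\rm m}$ is the duality gap of the two candidates. Both $\hat\varepsilon$ and $\varepsilon^{\rm m}$ are at least $\varepsilon_{\nu+1}$. ∎

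This ratio is $1-4/\gamma^2+O(\gamma^{-4})$. To first order it equals the ratio known from [1] on the critical faces, but it holds from the first iteration and requires no condition on the faces. By Theorem 4.2, for large $\gamma$ neither forward nor backward feedback with perfect line search has such a global rate.
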